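# A short proof that the midpoint rule decides convexity of the support for densities bounded away from zero

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delicado, Hernández and Lugosi (2014) decide whether a density on $\mathbb{R}^d$ has convex support by comparing a statistic $U_n$ with a threshold $\tau_n$. The statistic averages, over pairs of observations, the $d$-th power of the distance from their midpoint to the sample. We give a short, self-contained proof of their consistency theorem, using a shrunken copy of the support and a union bound over pairs. No moment inequality, boundary estimate or covering argument is needed. The proof shows that the rule is eventually correct, almost surely, if the density is bounded away from zero on its support, $\tau_n\to0$ and $n\tau_n/\log n\to\infty$. In particular, the upper bound on the density assumed in the original theorem is unnecessary, as its authors conjectured.

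**MSC subject classifications:** Primary 62G10; secondary 60D05.

**Keywords and phrases:** Convex support, consistent decision rules, nearest neighbors, set estimation.

## 1. Introduction

Consider independent observations $X_1,X_2,\ldots$ from a distribution $\mu$ on $\mathbb{R}^d$ with density $f$. Write $S$ for the support of $\mu$, the smallest closed set of probability one. From the first $n$ observations we wish to choose between

$$
\begin{cases}
H_0: & S \text{ is convex},\\
H_1: & S \text{ is not convex}.
\end{cases}
$$

A decision rule is called *consistent* for $f$ if, with probability one, it chooses wrongly for only finitely many $n$ (see Dembo and Peres (1994)).

Delicado, Hernández and Lugosi (2014) introduced a rule based on midpoints of pairs of observations. They proved it consistent, for suitable thresholds, when $f$ is bounded above and away from zero on $S$ and the boundary of $S$ has volume zero. Most of their proof concerns $H_0$. It estimates the volume of a boundary layer of $S$, applies a moment inequality of Boucheron et al. (2005), and controls the influence of a single observation by covering space with cones. Other statistics for the same problem were later studied by Aaron, Cholaquidis and Fraiman (2017) and Cholaquidis et al. (2022).

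We know of no other published proof of the theorem, but one can be assembled from results on set estimation. A distribution is *standard* if small balls centered in its support have probability at least a constant times their volume; see Cholaquidis, Moreno and Pateiro-López (2023) for a review. For standard distributions with compact support, the Hausdorff distance between the sample and $S$ is almost surely $O((\log n/n)^{1/d})$. This is Theorem 3 of Cuevas and Rodríguez-Casal (2004); see also Reznikov and Saff (2016, Theorem 2.1). Under $H_0$ that distance dominates the distance from every midpoint to the sample. These results are proved by discretizing $S$ with a net and bounding the size of the net.

The purpose of this note is to show that the discretization can be avoided as well. The statistic involves only $\binom n2$ locations, each independent of $n-2$ of the observations, so a union bound may be taken over these locations directly.

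The ingredients are classical. Shrinking a convex set towards one of its points is a familiar way of bounding volumes from below. Conditioning on a few observations and asking that a region they determine be empty goes back at least to Rényi and Sulanke (1963), and is a common tool for random proximity graphs (see, e.g., Wan and Yi (2007)). Under $H_1$ we use the two-ball argument of Delicado, Hernández and Lugosi (2014), with its regularity assumptions removed.

Section 2 contains the theorem and its complete proof. The only limit theorems used are the strong law of large numbers and the Borel–Cantelli lemma. Section 3 compares the proof with the two arguments described above.

## 2. Consistency of the decision rule

Let $B(z,r)$ be the closed Euclidean ball with center $z$ and radius $r$, and let $\mathrm{Vol}$ denote Lebesgue measure. For $1\le i<j\le n$, put

$$
M_{ij}=\frac{X_i+X_j}{2},\qquad
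G_{ij}=\min_{1\le h\le n}\|X_h-M_{ij}\|^d,\qquad
U_n=\frac1{n^2}\sum_{1\le i<j\le n}G_{ij}.
$$

Given a sequence of thresholds $\tau_n$, the rule is

$$
\text{accept } H_0 \text{ if and only if } U_n\le\tau_n .
$$

Almost surely all observations lie in $S$, and we assume throughout that they do.

**Theorem 1.** *Suppose that $f\ge c$ almost everywhere on $S$ for some $c>0$, and that*

$$
\tau_n\to0\qquad\text{and}\qquad \frac{n\tau_n}{\log n}\to\infty .
$$

*Then, whether or not $S$ is convex, with probability one the rule decides correctly for all sufficiently large $n$.*

**Remark 1.** Theorem 1 of Delicado, Hernández and Lugosi (2014) is the special case in which, in addition, $f$ is bounded above, $\mathrm{Vol}(\partial S)=0$ and $\sqrt n\,\tau_n/\log n\to\infty$. They conjectured that the upper bound on $f$ could be dropped. They also showed that the lower bound cannot simply be omitted, whatever rule is used (their Theorem 2).

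We treat the two hypotheses in turn, beginning with $H_1$, where no assumption on $f$ is needed.

**Proposition 1 (Behavior of $U_n$ under $H_1$).** *If $S$ is not convex, then $\liminf_{n\to\infty}U_n>0$ almost surely.*

*Proof.* A closed set that contains the midpoint of any two of its points is convex, since the dyadic points of a segment are dense in it. Hence there are $x,y\in S$ whose midpoint $m$ is at a positive distance $2r$ from $S$. The balls $A=B(x,r)$ and $A'=B(y,r)$ have positive probability because their centers lie in the support. They are disjoint because $\|x-y\|=2\|x-m\|\ge4r$.

If one of $X_i,X_j$ lies in $A$ and the other in $A'$, then $\|M_{ij}-m\|\le r$. So $M_{ij}$ is at distance at least $r$ from $S$, and $G_{ij}\ge r^d$. Counting these pairs and applying the strong law of large numbers gives

$$
U_n\ \ge\ r^d\cdot\frac{\#\{i\le n: X_i\in A\}}{n}\cdot\frac{\#\{i\le n: X_i\in A'\}}{n}
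\ \longrightarrow\ r^d\mu(A)\mu(A')>0
$$

almost surely. $\square$

**Proposition 2 (Behavior of $U_n$ under $H_0$).** *Suppose that $S$ is convex and $f\ge c>0$ almost everywhere on $S$. Then $S$ has finite diameter $\Delta$. Moreover, with $a=c\,\mathrm{Vol}(S)/\Delta^d>0$, for all $n\ge3$ and $0<\tau\le\Delta^d$,*

$$
\mathbb{P}\{U_n>\tau\}\le n^2e^{-a(n-2)\tau}.
$$

*Proof.* Let $z\in S$, $0<t\le1$, and let $K\subseteq S$ be a Borel set. By convexity the shrunken copy $(1-t)z+tK$ lies in $S$, so

$$
\mu\big((1-t)z+tK\big)\ge c\,t^d\,\mathrm{Vol}(K). \tag{1}
$$

Since $\mu$ has a density, $S$ has positive volume, and so contains a bounded Borel set $K$ of positive volume. If $S$ were unbounded, we could choose infinitely many disjoint sets $(z+K)/2$ with $z\in S$. By (1), each would have probability at least $c\,2^{-d}\,\mathrm{Vol}(K)$, which is impossible. Thus $0<\Delta<\infty$.

Now take $K=S$ and $t=\tau^{1/d}/\Delta$. The set $(1-t)z+tS$ contains $z$ and has diameter $\tau^{1/d}$, so (1) gives

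$$
\mu\big(B(z,\tau^{1/d})\big)\ge a\tau\qquad\text{for every } z\in S. \tag{2}
$$

If $U_n>\tau$, then $G_{ij}>\tau$ for some pair $i<j$, that is, the ball $B(M_{ij},\tau^{1/d})$ contains no observation. Its center lies in $S$ by convexity, and is independent of the $n-2$ observations other than $X_i$ and $X_j$. Conditioning on $(X_i,X_j)$ and using (2), we get $\mathbb{P}\{G_{ij}>\tau\}\le(1-a\tau)^{n-2}$. Therefore

$$
\mathbb{P}\{U_n>\tau\}\le\binom n2(1-a\tau)^{n-2}\le n^2e^{-a(n-2)\tau}. \qquad\square
$$

*Proof of Theorem 1.* If $S$ is not convex, Proposition 1 and $\tau_n\to0$ show that, almost surely, $U_n>\tau_n$ for all large $n$.

If $S$ is convex, then for all large $n$ we have $0<\tau_n\le\Delta^d$ and $a(n-2)\tau_n\ge4\log n$. Proposition 2 then gives $\mathbb{P}\{U_n>\tau_n\}\le n^{-2}$. By the Borel–Cantelli lemma, almost surely $U_n\le\tau_n$ for all large $n$. $\square$

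**Remark 2.** Proposition 1 uses only a lower bound on $U_n$, and Proposition 2 uses only $U_n\le\max_{i<j}G_{ij}$. Theorem 1 therefore also holds if the sum defining $U_n$ is divided by $\binom n2$ instead of $n^2$, or if $U_n$ is replaced by $\max_{i<j}G_{ij}$.

## 3. Conclusions

For densities bounded away from zero on their support, consistency of the midpoint rule rests on the volume inequality (1) and a union bound.

The original proof studies the fluctuations of $U_n$ about its mean, and so has to deal with the dependence among the $G_{ij}$. The union bound makes this dependence irrelevant. Inequality (2) holds equally at interior and boundary points, so the boundary layer, the cone coverings and the upper bound on $f$ all disappear.

The shorter argument is also sharper. The original Proposition 2 bounds $\mathbb{E}U_n$ by a multiple of $(\log n/n)^{1/d}$. For $d\ge3$ this exceeds some thresholds allowed by the original theorem, such as $\tau_n=(\log n)^2/\sqrt n$. Proposition 2 above covers these thresholds in every dimension.

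The route through the Hausdorff distance would also yield Theorem 1. It needs Proposition 1, the boundedness of $S$, an inequality such as (2), a union bound and the Borel–Cantelli lemma, just as we do. In addition, it must construct a net at each scale, bound its cardinality, and pass from the net to all of $S$. The proof given here replaces these three steps by the independence of $M_{ij}$ from the remaining observations.
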